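\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}

\title{Spectral Sparsification of Hypergraphs\\ by Counting at One Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapralov, Krauthgamer, Tardos and Yoshida [STOC'21] proved that a weighted undirected hypergraph with $n$ vertices and $m$ hyperedges of size at most $r$ has an $\epsilon$-spectral sparsifier with $nr(\epsilon^{-1}\log n)^{O(1)}$ hyperedges, which a randomized algorithm finds in time $O(mr^2)+n^{O(1)}$ for $1/n\le\epsilon\le1/2$. Later proofs obtain better bounds using balanced effective resistances and chaining.

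We give a short, elementary proof of this theorem, with the same running time and with $O(\epsilon^{-4}n\log^3 n)$ hyperedges for every $r$. This size bound is known; the contribution is the proof. One union bound, over roundings of a vector along a spanner, shows that random halving approximately preserves the number of hyperedges of energy at least~$1$. Integrating over all rescalings of the vector turns this count into the energy. No expanders, linear algebra or chaining are needed, and the only probabilistic tools are the inequalities of Hoeffding and Markov.
\end{abstract}

\section{Introduction}

A sparsifier of a graph or hypergraph is a small reweighted set of its edges that can stand in for the whole. Random sampling easily preserves any one quantity of interest. The work lies in showing that a single sample preserves infinitely many quantities at once. This paper gives a short way to do so for the energy of a hypergraph.

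\paragraph{Graphs.}
Spectral sparsifiers, introduced by Spielman and Teng~\cite{ST11}, preserve the quadratic form $\sum_{uv}w_{uv}(x_u-x_v)^2$ of a weighted graph up to a factor $1\pm\epsilon$. On $n$ vertices, sampling by effective resistances gives $O(\epsilon^{-2}n\log n)$ edges~\cite{SS11}, and $O(\epsilon^{-2}n)$ edges suffice~\cite{BSS12}. These arguments work with the matrix of the quadratic form.

\paragraph{Hypergraphs.}
For a weighted hypergraph $G=(V,E,w)$, the \emph{energy} of $x\in\RR^V$ is
\[
  Q_G(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2 .
\]
Following Soma and Yoshida~\cite{SY19}, we call $\widetilde G=(V,\widetilde E,\widetilde w)$ with $\widetilde E\subseteq E$ an \emph{$\epsilon$-spectral sparsifier} of $G$ if
\[
  |Q_{\widetilde G}(x)-Q_G(x)|\le\epsilon\, Q_G(x)\qquad\text{for all }x\in\RR^V .
\]
The energy is no longer a quadratic form, so the matrix arguments do not apply directly. The main theorem of Kapralov, Krauthgamer, Tardos and Yoshida~\cite[Theorem~1.1]{KKTY21a} treats $m$ hyperedges of size at most $r$ and any $1/n\le\epsilon\le1/2$. It states that an $\epsilon$-spectral sparsifier with $nr(\epsilon^{-1}\log n)^{O(1)}$ hyperedges can be computed with probability $1-o(1)$ in time $O(mr^2)+n^{O(1)}$.

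\subsection{Results}

We prove that theorem in the following stronger form.

\begin{theorem}\label{thm:main}
There is a randomized algorithm whose input is a number $0<\epsilon\le1/2$ and an undirected hypergraph $G$ with $n\ge2$ vertices and $m$ nonnegatively weighted hyperedges of size at most $r$, and whose output is an $\epsilon$-spectral sparsifier of $G$ with probability at least $1-1/n$. The output always has $O(\epsilon^{-4}n\log^3n)$ hyperedges, and the running time is always $O(mr^2)+(n/\epsilon)^{O(1)}$.
\end{theorem}

For $\epsilon\ge1/n$ the running time is $O(mr^2)+n^{O(1)}$, as in~\cite{KKTY21a}. There is no restriction on the ratio between weights. The algorithm only compares and doubles them, and we count each such operation as one step.

\begin{table}[t]
\centering
\caption{Selected proofs of spectral sparsification for undirected hypergraphs}\label{tab:results}
\smallskip
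\begin{tabular}{lll}
\toprule
hyperedges & main tools & reference\\
\midrule
$O(\epsilon^{-2}n^3\log n)$ & union bound over vertex orderings & \cite{SY19}\\
$O(\epsilon^{-2}r^3n\log n)$ & resistances, generic chaining & \cite{BST19}\\
$nr(\epsilon^{-1}\log n)^{O(1)}$ & expanders, multiscale rounding, contraction & \cite{KKTY21a}\\
$O(\epsilon^{-4}n\log^3n)$ & balanced resistances, chaining & \cite{KKTY21b}\\
$O(\epsilon^{-2}n\log n\log r)$ & balanced resistances, generic chaining & \cite{JLS23,Lee23}\\
$O(\epsilon^{-4}n\log^3n)$ & greedy spanners, Hoeffding's inequality & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The proof in~\cite{KKTY21a} first sparsifies expanders, using a hypergraph Cheeger inequality and a separate rounding at each of logarithmically many scales. It then decomposes a general hypergraph into expanders and controls the error caused by contracting them. The same authors later removed the factor $r$~\cite{KKTY21b}, obtaining the size bound of Theorem~\ref{thm:main}. Jambulapati, Liu and Sidford~\cite{JLS23} and Lee~\cite{Lee23} improved it further (Table~\ref{tab:results}), and a preprint of Liu and Zhang~\cite{LZ26} announces $O(\epsilon^{-2}n\log n)$.

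The shortest earlier arguments we know are the warm-up proofs in~\cite[Section~3]{JLS23} and~\cite[Section~2.2]{Lee23}, and the argument of~\cite{LZ26}. Each needs an auxiliary graph with balanced effective resistances, obtained by maximizing a determinant or by iterating leverage score computations. Each then invokes a chaining theorem, together with a Gaussian estimate on the metric complexity of the Euclidean ball, such as the dual Sudakov inequality. In our proof a greedy spanner replaces the auxiliary graph, and Lemma~\ref{lem:signs}, proved from Hoeffding's inequality in about a page, replaces both analytic tools.

The outline of our algorithm is not new. Spanners were used for spectral sparsification of graphs by Kapralov and Panigrahy~\cite{KP12}. The scheme of keeping several spanners, sampling the other edges uniformly and repeating is due to Koutis and Xu~\cite{KX16}. The closest work to ours is that of Oko, Sakaue and Tanigawa~\cite{OST23}, who carried this scheme over to hypergraphs. In the undirected case they obtain $O(\epsilon^{-2}r^3n\log^2n)$ hyperedges by appealing to~\cite{BST19}. In the directed case they keep the heaviest hyperarcs on every pair of vertices and obtain $O(\epsilon^{-2}n^2\log^3(n/\epsilon))$ hyperarcs by a multiscale discretization. From their paper we take the lists of heaviest hyperedges per pair, the inverse-square schedule of errors, and the principle that the energy of the kept hyperedges can pay for a union bound.

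Rounding small values to zero, and pairing this with an additive-multiplicative tail bound, appears already in~\cite{KKTY21a}. The greedy spanner and its girth analysis are due to Alth\"ofer et al.~\cite{ADDJS93}, and repeated halving by random signs is classical; see, e.g.,~\cite{Tal90}. Integrating threshold counts is the standard layer-cake formula, also used recently for sampling discretization in $L_p$~\cite{Lp26}. What we add is Lemma~\ref{lem:signs}, which bounds the sampling error using the energy of a single spanner, and its proof at a single threshold.

\subsection{Discussion}

The argument does not reach the $\epsilon^{-2}$ dependence of the chaining proofs. One factor $\epsilon^{-2}$ comes from sampling. The other, along with a factor $\log^2n$, comes from rounding to precision about $\epsilon/\log n$ along paths of logarithmic length. The lower bounds and the result on directed hypergraphs in~\cite{KKTY21a} are separate theorems, which we do not revisit.

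\section{Preliminaries}

Removing repeated vertices from a hyperedge, or removing a hyperedge of weight zero, does not affect the energy. So, after $O(mr+n)$ steps of preprocessing, we may assume that hyperedges are sets, that $r\le n$, and that weights are positive. Parallel hyperedges are allowed and are regarded as distinct. We include the weight in the energy of a hyperedge $e$ and of a family $F$ of hyperedges:
\[
  Q_x(e)=w_e\max_{u,v\in e}(x_u-x_v)^2,\qquad Q_x(F)=\sum_{e\in F}Q_x(e).
\]
A weighted graph on $V$ is a family of hyperedges of size two. Distance in a graph always means the number of edges on a shortest path, and is infinite if there is no path. Throughout, $\ell=2\lceil\log_2n\rceil$.

\begin{definition}\label{def:spanner}
A weighted graph $S$ on $V$ is a \emph{spanner for $F$} if $|S|\le2n$ and, for every $e\in F$, any two vertices of $e$ are joined in $S$ by a path of at most $\ell$ edges, each of weight at least $w_e$.
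\end{definition}

Given signs $\sigma_e\in\{-1,1\}$, write $\sigma(A)=\sum_{e\in A}\sigma_e$. Hoeffding's inequality~\cite{Hoe63} states that for independent uniform signs, a fixed nonempty finite set $A$, and $a\ge0$,
\begin{equation}\label{eq:hoeffding}
  \mathbb P\big[|\sigma(A)|>a\big]\le2\exp\big(-a^2/(2|A|)\big).
\end{equation}

\section{Technical Overview}

Split a family $F$ of hyperedges by random signs, delete one part, and double the weights in the other. The energy of $x$ changes by $\pm\sum_{e\in F}\sigma_eQ_x(e)$. In Section~\ref{sec:signs} we first ask an easier question: how evenly is the \emph{set} $\{e\in F:Q_x(e)\ge1\}$ split?

Up to hyperedges whose energy is close to $1$, this set is determined by the rounded differences of $x$ along a spanner $S$. These form an integer vector $z$, and there are at most $(4n)^s$ such vectors with $\|z\|_1=s$. A union bound over all of them therefore costs an additive error proportional to $\|z\|_1\log n$. The resulting inequality holds for every $x$, with no normalization, so we may apply it to $x/\sqrt t$ and integrate over $t>0$. Counts of hyperedges become energies, and $\|z\|_1$ becomes a multiple of $Q_x(S)$.

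The error is thus a small multiple of $Q_x(F)$ plus a large multiple of $Q_x(S)$. To reduce the second term we set aside $k$ spanners (Section~\ref{sec:decomposition}), whose average energy is at most $Q_G(x)/k$. Section~\ref{sec:general} halves the remaining hyperedges and repeats.

\section{Random Signs and a Single Spanner}\label{sec:signs}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:signs}
Let $S$ be a spanner for $F$, let $\delta,\gamma\in(0,1)$, and let $(\sigma_e)_{e\in F}$ be independent uniform signs. With probability at least $1-\gamma$,
\begin{equation}\label{eq:signs}
  \Big|\sum_{e\in F}\sigma_eQ_x(e)\Big|\le3\delta\,Q_x(F)+\frac{4\ell^2\ln(16n/\gamma)}{\delta^3}\,Q_x(S)
  \qquad\text{for all }x\in\RR^V.
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:signs}}

Put
\[
  \eta=\frac{\delta}{2\ell},\qquad \lambda=\frac{\ln(16n/\gamma)}{2\delta},\qquad F_x(t)=\{e\in F:Q_x(e)\ge t\}.
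\]
Orient the edges of $S$ arbitrarily. The \emph{code} of $x\in\RR^V$ is the vector $z(x)\in\mathbb Z^S$ whose entry at $f=(a,b)$ is $\sqrt{w_f}\,(x_a-x_b)/\eta$, rounded toward zero. For each $z$ that occurs as a code, let
\[
  A_z=\bigcap_{y\,:\,z(y)=z}F_y(1)
\]
be the set of hyperedges that this code forces to have energy at least $1$. These sets do not depend on the signs. We need two facts about them: they approximate the sets $F_x(1)$, and they are all split nearly evenly.

\begin{claim}\label{cl:round}
For every $x\in\RR^V$, we have $F_x\big((1+\delta)^2\big)\subseteq A_{z(x)}\subseteq F_x(1)$.
\end{claim}

\begin{claim}\label{cl:union}
With probability at least $1-\gamma$, every code $z$ satisfies $|\sigma(A_z)|\le\delta|A_z|+\lambda\|z\|_1$.
\end{claim}

Fix signs for which the conclusion of Claim~\ref{cl:union} holds. By the two claims, every $x$ satisfies
\begin{align*}
  |\sigma(F_x(1))|&\le|F_x(1)\setminus A_{z(x)}|+|\sigma(A_{z(x)})|\\
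  &\le(1+\delta)|F_x(1)|-\big|F_x\big((1+\delta)^2\big)\big|+\lambda\|z(x)\|_1 .
\end{align*}
Substituting $x/\sqrt t$ for $x$ gives, for every $x$ and every $t>0$,
\begin{equation}\label{eq:count}
  |\sigma(F_x(t))|\le(1+\delta)|F_x(t)|-\big|F_x\big((1+\delta)^2t\big)\big|
  +\lambda\sum_{f\in S}\left\lfloor\sqrt{\frac{Q_x(f)}{\eta^2t}}\right\rfloor .
\end{equation}
A hyperedge $e\in F$ lies in $F_x(t)$ exactly when $t\le Q_x(e)$. Likewise, for an integer $i\ge1$, we have $\lfloor\sqrt{q/t}\rfloor\ge i$ exactly when $t\le q/i^2$. Hence, for $c>0$ and $q\ge0$,
\begin{gather*}
  \int_0^\infty\sigma(F_x(t))\,dt=\sum_{e\in F}\sigma_eQ_x(e),\qquad
  \int_0^\infty|F_x(ct)|\,dt=\frac{Q_x(F)}{c},\\
  \int_0^\infty\big\lfloor\sqrt{q/t}\big\rfloor\,dt=\sum_{i\ge1}\frac{q}{i^2}\le2q .
\end{gather*}
Integrating~\eqref{eq:count} over $t>0$ therefore yields
\[
  \Big|\sum_{e\in F}\sigma_eQ_x(e)\Big|\le\Big(1+\delta-\frac1{(1+\delta)^2}\Big)Q_x(F)+\frac{2\lambda}{\eta^2}\,Q_x(S).
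\]
This implies~\eqref{eq:signs}, because $(1+\delta)^{-2}\ge1-2\delta$ and $2\lambda/\eta^2=4\ell^2\ln(16n/\gamma)/\delta^3$. \qed

\subsection{Proofs of Claims~\ref{cl:round} and~\ref{cl:union}}

\begin{proof}[Proof of Claim~\ref{cl:round}]
For the second inclusion, take $y=x$ in the definition of $A_{z(x)}$. For the first, let $e\in F_x((1+\delta)^2)$, and choose $u,v\in e$ with $\sqrt{w_e}\,(x_u-x_v)\ge1+\delta$. Let $y$ have the same code as $x$. Rounding moves a number by less than $1$, so every edge $f=(a,b)$ of $S$ satisfies
\[
  \sqrt{w_f}\,\big|(x_a-x_b)-(y_a-y_b)\big|\le2\eta .
\]
Join $u$ to $v$ in $S$ by a path of at most $\ell$ edges, each with $w_f\ge w_e$. Summing along this path gives
\[
  \sqrt{w_e}\,\big|(x_u-x_v)-(y_u-y_v)\big|\le2\eta\ell=\delta .
\]
Thus $\sqrt{w_e}\,(y_u-y_v)\ge1$, and $e\in F_y(1)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:union}]
The inequality is trivial when $A_z$ is empty. This covers $z=0$, which is the code of the zero vector. Now let $A_z\ne\emptyset$ and $s=\|z\|_1\ge1$. Since $(\delta|A_z|+\lambda s)^2\ge4\delta\lambda s|A_z|$, inequality~\eqref{eq:hoeffding} gives
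\[
  \mathbb P\big[|\sigma(A_z)|>\delta|A_z|+\lambda s\big]\le2\exp(-2\delta\lambda s)=2\Big(\frac{\gamma}{16n}\Big)^s .
\]
An integer vector with $\|z\|_1=s$ is a sum of $s$ signed standard basis vectors, so there are at most $(2|S|)^s\le(4n)^s$ of them. The total failure probability is at most $\sum_{s\ge1}2(\gamma/4)^s\le\gamma$.
\end{proof}

\section{Spanner Decomposition}\label{sec:decomposition}

Next we reserve a few hyperedges that supply many spanners for all the others.

\begin{lemma}\label{lem:decomposition}
Given a hypergraph $G=(V,E,w)$ with $m$ hyperedges of size at most $r$, and an integer $k\ge1$, one can compute deterministically in time $O(mr^2)+(nk)^{O(1)}$ a partition $E=R\cup F$ with $|R|\le2nk$, and spanners $S_1,\dots,S_k$ for $F$, such that
\begin{equation}\label{eq:budget}
  \sum_{i=1}^kQ_x(S_i)\le Q_x(R)\qquad\text{for all }x\in\RR^V .
\end{equation}
\end{lemma}

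\begin{algorithm}[H]
\caption{Reserving $k$ spanners; ties in weight are broken by a fixed order on $E$}\label{alg:decompose}
\begin{algorithmic}[1]
\Procedure{Decompose}{$G,k$}
  \State $F\gets E$, \ $R\gets\emptyset$
  \For{$i=1,\dots,k$}
    \State $S_i\gets\emptyset$
    \While{some $e\in F$ contains vertices $u,v$ at distance more than $\ell$ in $S_i$}
      \State take the heaviest such $e$, and one such pair $u,v\in e$
      \State add the edge $uv$ to $S_i$ with weight $w_e$, and move $e$ from $F$ to $R$
    \EndWhile
  \EndFor
  \State \Return $R,F,S_1,\dots,S_k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:decompose}. Each inserted edge lies inside its own hyperedge of $R$ and has the same weight, which gives~\eqref{eq:budget}.

\emph{Paths.} Let $e$ belong to the final $F$, and let $u,v\in e$ be distinct. When $S_i$ is finished, their distance in it is at most $\ell$. Consider the insertion that first makes this true. That insertion and all earlier ones into $S_i$ were made while $e$ was a candidate, so all these edges have weight at least $w_e$. They contain the required path.

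\emph{Size.} The graph $S_i$ has no cycle of length at most $\ell$, since the last edge of such a cycle would not have been inserted. If $|S_i|>2n$, then repeatedly deleting vertices of degree at most $2$ leaves a nonempty subgraph of minimum degree at least $3$. From any vertex of this subgraph there are more than $2^{\ell/2}\ge n$ non-backtracking walks of length $\ell/2$. Two of them end at the same vertex, so their union contains a cycle of length at most $\ell$, a contradiction. Thus $|S_i|\le2n$ and $|R|\le2nk$.

\emph{Time.} At the start, list for each pair of vertices the hyperedges containing it, and keep only the $2nk+1$ heaviest in each list (all of them if the list is shorter). Using linear-time selection~\cite{BFPRT73}, this takes time $O(mr^2+n^2)$. Since $|R|\le2nk$ throughout, the heaviest member of $F$ containing a given pair, if there is one, is always on that pair's list. So each of the $O(nk)$ steps needs only the distances in $S_i$ and a scan of the lists, which takes time $(nk)^{O(1)}$.
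\end{proof}

\section{Spectral Sparsification of Hypergraphs}\label{sec:general}

We now combine Lemmas~\ref{lem:signs} and~\ref{lem:decomposition} to prove Theorem~\ref{thm:main}.

\subsection{Construction}

Algorithm~\ref{alg:main} repeatedly halves the unreserved hyperedges. Its rounds are numbered backwards. Early rounds are run with higher accuracy and reserve more hyperedges, but many later halvings follow them.

\begin{algorithm}[H]
\caption{Sparsification by repeated halving}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Halve}{$G,\delta,\gamma$}
  \State $k\gets\lceil8\ell^2\delta^{-4}\ln(16n/\gamma)\rceil$
  \State $R,F,S_1,\dots,S_k\gets\textsc{Decompose}(G,k)$
  \State split $F$ into two parts by independent uniform signs $(\sigma_e)_{e\in F}$
  \State $F'\gets$ the smaller part (either one in a tie), with its weights doubled
  \State \Return the hypergraph on $V$ with weighted hyperedges $R\cup F'$
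\EndProcedure
\Procedure{Sparsify}{$G,\epsilon$}
  \State $T\gets\lceil\log_2(m+1)\rceil$, \ $G_T\gets G$
  \For{$j=T,T-1,\dots,1$}
    \State $G_{j-1}\gets\textsc{Halve}(G_j,\delta_j,\gamma_j)$, where $\delta_j=\epsilon/(10j^2)$ and $\gamma_j=1/(4nj^2)$
  \EndFor
  \State \Return $G_0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}\label{lem:halve}
Let $G$ have $m$ hyperedges and let $\delta,\gamma\in(0,1)$. The output $G'$ of $\textsc{Halve}(G,\delta,\gamma)$ has at most $m/2+nk$ hyperedges. With probability at least $1-2\gamma$, it is a $3\delta$-spectral sparsifier of $G$.
\end{lemma}

\begin{proof}
The number of hyperedges is at most $|R|+(m-|R|)/2\le m/2+nk$.

Call $i\in\{1,\dots,k\}$ \emph{good} if~\eqref{eq:signs} holds with $S=S_i$. By Lemma~\ref{lem:signs}, the expected number of other indices is at most $\gamma k$. By Markov's inequality, with probability at least $1-2\gamma$ there are at least $k/2$ good indices. In that case, average~\eqref{eq:signs} over them and use~\eqref{eq:budget}. For every $x$,
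\begin{align*}
  |Q_{G'}(x)-Q_G(x)|=\Big|\sum_{e\in F}\sigma_eQ_x(e)\Big|
  &\le3\delta\,Q_x(F)+\frac{4\ell^2\ln(16n/\gamma)}{\delta^3}\cdot\frac{2Q_x(R)}{k}\\
  &\le3\delta\,Q_x(F)+\delta\,Q_x(R)\le3\delta\,Q_G(x).
\end{align*}
The first equality holds whichever part of $F$ is kept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Apply Lemma~\ref{lem:halve} to each round, conditionally on the preceding rounds. As $\sum_{j\ge1}j^{-2}<5/3$, we have $\sum_j2\gamma_j<1/n$ and $\sum_j3\delta_j<\epsilon/2$. So with probability at least $1-1/n$ all rounds succeed. Then the energy of every $x$ is multiplied in total by a factor between
\[
  \prod_j(1-3\delta_j)\ge1-\epsilon/2\qquad\text{and}\qquad\prod_j(1+3\delta_j)\le\exp(\epsilon/2)\le1+\epsilon .
\]

\emph{Size.} Let $m_j$ be the number of hyperedges of $G_j$. The value of $k$ in round $j$ is $k_j=O(j^9\epsilon^{-4}\log^3n)$, and $m_{j-1}\le m_j/2+nk_j$. Since $\sum_{j\ge1}j^92^{-j}$ converges,
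\[
  m_0\le2^{-T}m+\sum_{j=1}^T2^{1-j}nk_j=O(\epsilon^{-4}n\log^3n).
\]

\emph{Time.} The same recurrence gives $\sum_{j=1}^Tm_j\le2m+2n\sum_{j=1}^Tk_j$. By Lemma~\ref{lem:decomposition}, round $j$ takes time $O(m_jr^2)+(nk_j)^{O(1)}$. As $r\le n$, the total is $O(mr^2+(nT/\epsilon)^c)$ for an absolute constant $c$. Finally, $(nT/\epsilon)^c\le(n/\epsilon)^{2c}+T^{2c}$ and $T^{2c}=O(m)$.
\end{proof}

\end{document}
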